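# The Price of Being Greedy in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedor, Louëdec and Perchet proved sublinear regret bounds for subsampled Greedy in continuous, infinite and many-armed bandits, with exponents $\frac{3\alpha+1}{4\alpha+1}$, $\frac{3+\beta}{4+\beta}$ and $\frac{3+\gamma}{4}$. We determine how far these bounds can be improved. The answer depends on the tails of the noise, and the three exponents are exactly the worst-case exponents when only the variance is bounded. We also find the exact orders under every other moment bound and under subgaussian noise.

The lower bounds apply to every strategy that never returns to an arm whose rewards all lie below those of another arm. Hence neither robust estimators nor an adaptive subsample size can improve on plain Greedy. We also give a formula for the worst-case regret of Greedy, correct up to constants for every vector of means.

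## 1 Introduction

Greedy tries each arm once and then always pulls the arm with the largest empirical mean. With few arms, it may settle on a bad one. With many arms, some good arm is likely never to be underestimated by much, and this can replace exploration (Bayati et al., 2020).

Jedor, Louëdec and Perchet (2021), henceforth JLP, turned this observation into worst-case guarantees in three bandit models. Their bounds are polynomially larger than the minimax rates and come with no lower bound for Greedy. They also ask what adaptive subsampling would bring, and what a greedy strategy pays for unknown smoothness. The following informal example shows that their exponents reflect a real obstruction.

**Example 1.** Let $Z_x$ equal $x$ with probability $1/(1+x^2)$ and $-1/x$ otherwise, so that it has mean zero and variance one. Suppose that a small fraction $p$ of the arms is optimal and that the others have gap $\varepsilon$. Run Greedy on $K$ sampled arms.

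With noise $-Z_{2\varepsilon}$, an optimal arm starts below the mean of the bad arms, except with probability about $4\varepsilon^2$. Greedy therefore needs $K\gtrsim 1/(p\varepsilon^2)$. With noise $Z_{2\varepsilon}$, each bad arm looks better than optimal for about $1/(4\varepsilon^2)$ pulls, so Greedy needs $K\lesssim\varepsilon^2T$. These requirements conflict once $\varepsilon\ll(pT)^{-1/4}$. For $p=T^{-\gamma}$, the resulting regret is $T^{(3+\gamma)/4}$.

**Our results.** We first characterize, for every vector of means, the worst regret of Greedy over a class of noise laws (Theorem 1). We then find its worst-case regret in the three models for every subsample size (Theorem 2). Finally, we show that every exploration-free strategy is matched, up to constants, by Greedy with one fixed subsample size (Theorem 3).

The best possible regret of such strategies has the following orders. Each entry is both an upper and a lower bound, and $s=r/(r-1)$.

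| Noise | Continuous-armed | Infinite-armed | Many-armed |
|---|---|---|---|
| Variance $\le1$ | $T^{\frac{3\alpha+1}{4\alpha+1}}$ | $T^{\frac{3+\beta}{4+\beta}}$ | $T^{\frac{3+\gamma}{4}}$ |
| $r$-th moment $\le 1$ | $T^{1-\frac{\alpha}{2s\alpha+1}}$ | $T^{1-\frac1{2s+\beta}}$ | $T^{1-\frac{1-\gamma}{2s}}$ |
| 1-subgaussian | $T\left(\frac{\log T}{T}\right)^{\frac{\alpha}{2\alpha+1}}$ | $T\left(\frac{\log T}{T}\right)^{\frac1{2+\beta}}$ | $\sqrt{T^{1+\gamma}\log T}$ |

Under JLP's own subgaussian assumption, their bounds can be improved to the last row and no further. If the assumption is weakened to a variance bound, their exponents remain valid and cannot be improved. As usual for minimax results, the hard instances depend on $T$.

**Comparison with prior work on Greedy.** Bayati et al. (2020) introduced the event that a good arm never falls below a threshold. For 1-regular priors, they obtain Bayesian regret $\tilde O(T^{3/4})$ with subgaussian rewards and $\tilde O(T^{2/3})$ with "upward-looking" rewards.

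Li, Fan and Hong (2023) analyze greedy selection among Gaussian alternatives through running minima and crossing times. Our upper bounds use their viewpoint. Zhou, Li and Wang (2026) give two-sided regret envelopes for Bernoulli arms. Banihashem et al. (2023) and Slivkins, Xu and Zuo (2025) study when Greedy has linear regret. We know of no earlier lower bound at JLP's exponents.

**Related work on bandit models.**

*Continuous-armed bandits.* The minimax rate is $T^{(\alpha+1)/(2\alpha+1)}$ (Kleinberg, 2005). Unknown smoothness has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019).

*Infinite and many-armed bandits.* We follow the models of Wang, Audibert and Munos (2009) and Zhu and Nowak (2020). In the latter, the minimax exponent is $(1+\gamma)/2$; see also Ji et al. (2026).

*Heavy tails.* Hiding a mean in a rare reward is a standard lower-bound device (Bubeck, Cesa-Bianchi and Lugosi, 2013). It also yields a price for not knowing the scale of the rewards (Hadiji and Stoltz, 2023; Genalti and Metelli, 2026). Our lower bounds hold when the noise class is known.

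## 2 Preliminaries

The successive rewards of arm $k$ are $\mu_k+\eta_{k,1},\mu_k+\eta_{k,2},\dots$, with $\mu_k\in[0,1]$. The noise variables are independent. Those of one arm share a centered law from a class $\mathcal N$. The noise is *common* if all arms have the same law, as in JLP.

We write $\mu^\star$ for the optimal mean, $\Delta_k=\mu^\star-\mu_k$ for the gaps, and $N_k$ for the number of pulls of arm $k$ in $T$ rounds. The regret is $R_T=\mathbb E\sum_k\Delta_kN_k$.

**Strategies.** A strategy first chooses a *design* $u_1,\dots,u_T$ of arms, possibly at random. Repeated points count as separate arms. At each round, it either *opens* the next design point and pulls it, or pulls an open arm again. This decision may depend on the whole history.

**Definition 1.** A strategy is *exploration-free* if it never pulls again an arm whose largest observed reward is strictly below the smallest observed reward of another open arm.

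This covers Greedy with any index lying between the smallest and largest reward of the arm. Examples are the mean, a trimmed mean, the median of means, Catoni's estimator and a bootstrap mean. Any rule for when to open arms is allowed.

**Noise classes.** We summarize a class by one function.

**Assumption 1.** There are $\kappa\ge1$ and a *profile* $\omega:(0,1]\to(0,1]$, with $\omega(1)=1$, such that:

1. $\lambda\,\omega(x)\le\omega(\lambda x)\le\lambda^\kappa\omega(x)$ whenever $\lambda\ge1$ and $\lambda x\le1$.
2. The class contains the laws of $Z_0=0$ and of $\pm Z_x$ for $x\in(0,1]$. Here $Z_x=x$ with probability $1/(1+\omega(x))$, and $Z_x=-x/\omega(x)$ otherwise. We call the second outcome a *jump*.
3. If $\eta$ has its law in $\mathcal N$ and $|\mathbb E[\eta\mid A]|\ge x$ for an event $A$, then $\mathbb P(A)\le1/(1+\omega(x))$.

In particular, $\omega$ is a continuous increasing bijection. The next two lemmas are proved in Appendix D.

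**Lemma 1.** *Assumption 1 holds for:*

- *the laws of variance at most 1, with $\omega(x)=x^2$;*
- *the laws with $\mathbb E|\eta|^r\le1$, where $r>1$, with $\omega(x)\asymp x^{r/(r-1)}$;*
- *the 1-subgaussian laws, with $\omega(x)\asymp x/\sqrt{\log(e/x)}$.*

Let $\widehat\mu_{k,n}$ be the average of the first $n$ rewards of arm $k$. Set
$$\underline\mu_k=\inf_n\widehat\mu_{k,n},\qquad \tau_k(x)=\min\{n:\widehat\mu_{k,n}<\mu_k+x\}.$$

**Lemma 2.** *For $x\in(0,1]$,*
$$\mathbb P(\underline\mu_k\le\mu_k-x)\le\frac1{1+\omega(x)},\qquad \mathbb E\,\tau_k(x)\le1+\frac1{\omega(x)}\le\frac2{\omega(x)}.$$

**The three models.** Each model guarantees a proportion $\pi(x)$ of $x$-optimal arms.

- *Continuous-armed.* The mean function on $[0,1]$ satisfies $f(u^\star)-f(u)\le L|u-u^\star|^\alpha$ at a maximizer $u^\star$. Here $\pi(x)=\min\{1,(x/L)^{1/\alpha}\}$. Greedy uses the grid $\{1/K,\dots,1\}$.
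- *Infinite-armed.* Arms are drawn independently from a reservoir with $\mathbb P(\Delta\le x)\ge\pi(x)=\min\{1,c_1x^\beta\}$. Greedy draws $K$ arms.
- *Many-armed.* At least a fraction $p\ge1/n$ of the $n$ arms is optimal, and $\pi\equiv p$. Greedy samples $K$ arms uniformly, with or without replacement.

## 3 Generic bounds on Greedy

All theorems of this section are proved in Appendix A. Consider first $K$ fixed arms, and define
$$Q(x)=\prod_{j:\Delta_j<x}\frac1{1+\omega(x-\Delta_j)},$$
$$\Phi=T\max_k\Delta_kQ(\Delta_k)+\min_{\varepsilon\ge0}\Big\{\varepsilon T+\sum_{k:\Delta_k>\varepsilon}\frac{\Delta_k}{\omega(\Delta_k)}\Big\}.$$

**Theorem 1.** *There are $c,C>0$, depending only on $\kappa$, such that for all means $\mu_1,\dots,\mu_K$ and all $T\ge2K$:*

1. *Greedy has $R_T\le C\Phi$ for all noise laws in $\mathcal N$.*
2. *Every exploration-free strategy that opens the $K$ arms in the first $K$ rounds, and opens no others, has $R_T\ge c\Phi$ for some noise laws in $\mathcal N$.*

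Thus the empirical mean is the best estimator to be greedy with, up to a constant, for every vector of means. This holds even when the variance may be infinite. Under a variance bound, the formula reads
$$\Phi=T\max_k\Delta_k\prod_{j:\mu_j>\mu_k}\frac1{1+(\mu_j-\mu_k)^2}+\min_{\varepsilon\ge0}\Big\{\varepsilon T+\sum_{k:\Delta_k>\varepsilon}\frac1{\Delta_k}\Big\}.$$
It is the sharp form of JLP's generic bound $Te^{-N_\varepsilon\varepsilon^2/2}+3\varepsilon T+6K/\varepsilon+\sum_k\Delta_k$, where $N_\varepsilon$ counts the $\varepsilon$-optimal arms.

We now turn to subsampling. For $1\le K\le T$, set
$$\rho_K=\max\{x\le1:K\pi(x)\omega(x)\le1\},\qquad \delta_K=\omega^{-1}(K/T).$$
The first is the scale at which all good arms can stay hidden. The second is the scale at which bad arms can occupy the whole horizon.

**Theorem 2.** *In each model, Greedy with $K\le T$ arms satisfies*
$$R_T\le20\,T\rho_K+6\,T\delta_K.$$
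*Conversely, suppose that $\pi(x_0)\le16^{-\kappa-2}$ for some $x_0\in(0,1]$. Then for every $K\le T$, some instance with common noise gives*
$$R_T\ge c(\kappa,x_0)\,T\max\{\rho_K,\delta_K\}.$$

The next theorem shows that choosing the subsample size from the data does not escape this trade-off.

**Theorem 3.** *Fix the arm space, the class $\mathcal N$, a horizon $T\ge4$ and $x_0\in(0,1]$. For every exploration-free strategy, there is a single $K\le T$ with the following property. In every model on this arm space with $\pi(x_0)\le1/200$, the worst-case regret of the strategy is at least*
$$2^{-13}x_0\,T\max\{\rho_K,\delta_K\}.$$

**Corollary 1.** *Suppose that $\varepsilon_T\in(0,1]$ solves $T\pi(\varepsilon_T)\omega(\varepsilon_T)^2=1$. Then Greedy with $K=\lceil T\omega(\varepsilon_T)\rceil$ has regret at most $32T\varepsilon_T$. Under the conditions of Theorem 3, every exploration-free strategy has worst-case regret at least $2^{-13}x_0T\varepsilon_T$.*

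*Proof.* Since $T\omega(\varepsilon_T)\ge1$, the stated $K$ gives $\rho_K\le\varepsilon_T$ and $\delta_K\le2\varepsilon_T$. For an arbitrary $K$, we have $\delta_K\ge\varepsilon_T$ if $K\ge T\omega(\varepsilon_T)$, and $\rho_K\ge\varepsilon_T$ otherwise. ∎

The table of the introduction follows from Corollary 1 and Lemma 1. By Theorem 2, it also gives the regret of optimally tuned Greedy under common noise. The next three sections spell out the case of variance at most one, with fixed model parameters and $T\to\infty$.

## 4 Continuous-armed bandits

Here $\varepsilon_T=L^{1/(4\alpha+1)}T^{-\alpha/(4\alpha+1)}$.

**Corollary 2.** *The best worst-case regret of an exploration-free strategy is $\Theta\big(T^{(3\alpha+1)/(4\alpha+1)}\big)$. Greedy attains it with $K=\lceil L^{2/(4\alpha+1)}T^{(2\alpha+1)/(4\alpha+1)}\rceil$.*

Up to logarithms, this is the grid size chosen by JLP.

Theorem 3 also gives the cost of unknown smoothness. Take $L=1$ and $x_0=200^{-\alpha_0}$. Every exploration-free strategy has a $K$ such that, simultaneously for all $\alpha\le\alpha_0$, its worst-case regret is at least of order
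$$\sqrt{KT}+TK^{-\alpha/(2\alpha+1)}.$$
Greedy on $K$ grid points attains this whole curve. In particular, JLP's choice $K\asymp\sqrt{T\log T}$ has worst-case exponent exactly $\frac{3\alpha+2}{4\alpha+2}$, the one in their upper bound.

## 5 Infinite-armed bandits

Here $\varepsilon_T=(c_1T)^{-1/(4+\beta)}$.

**Corollary 3.** *The best worst-case regret of an exploration-free strategy is $\Theta\big(T^{(3+\beta)/(4+\beta)}\big)$. Greedy attains it with $K\asymp T^{(2+\beta)/(4+\beta)}$.*

JLP also assume $\mathbb P(\Delta\le x)\le c_2x^\beta$. Their bound does not involve $c_2$, and our model omits this condition. When $c_2$ is held fixed, the exponent does improve, by exactly the following amount. The proof is in Appendix B.

**Proposition 1.** *If $c_1x^\beta\le\mathbb P(\Delta\le x)\le c_2x^\beta$, optimally tuned Greedy has regret at most of order*
$$T^{3/4}\ \ (\beta<1),\qquad T^{3/4}(\log T)^{1/4}\ \ (\beta=1),\qquad T^{\frac{\beta+2}{\beta+3}}\ \ (\beta>1).$$
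*For the reservoir $\mathbb P(\Delta\le x)=x^\beta$, no choice of $K$ guarantees a smaller order over all noise laws of variance at most one.*

## 6 Many-armed bandits

Let $p=T^{-\gamma}$ with $0<\gamma<1$, so that $\varepsilon_T=T^{-(1-\gamma)/4}$.

**Corollary 4.** *The best worst-case regret of an exploration-free strategy is $\Theta\big(T^{(3+\gamma)/4}\big)$. Greedy attains it with $K=\lceil T^{(1+\gamma)/2}\rceil$.*

JLP obtain this exponent for $\gamma<1/3$ and the exponent $\gamma+1/2$ otherwise. The first is therefore correct on the whole range, and the second regime is not needed.

## 7 Leaving the exploration-free class

A bounded variance does not itself force these rates. Let *dithered Greedy* add an independent uniform $\pm2$ to each reward, once, and run Greedy on the modified rewards. It violates Definition 1. Perturbing rewards to induce exploration is an established idea (Lu and Van Roy, 2017; Kveton et al., 2019).

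**Proposition 2.** *Under variance at most one, dithered Greedy with a suitable $K$ has regret $O\big(T^{(\alpha+1)/(2\alpha+1)}\big)$ in the continuous-armed model and $O\big(T^{(1+\gamma)/2}\big)$ in the many-armed model.*

The proof is in Appendix C. These are the minimax exponents over all strategies. Comparing with the table, being exploration-free has a polynomial price in both models under every finite moment bound of order $r\ge2$.

## 8 Conclusion

The worst-case performance of Greedy is governed by how well a rare jump can disguise a mean. Under a variance bound, this gives exactly the exponents of JLP, and no exploration-free strategy does better.

**Open directions.** Theorem 3 uses noise laws that vary across arms. With common noise, an adaptive subsampling rule might learn the direction of the skew and use it. We do not know the optimal rate of such rules. Our results also leave aside designs whose locations depend on the rewards.

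## Appendix A. Proofs of Section 3

We use three elementary facts.

**(F1) Crossing.** If $\underline\mu_j\ge\mu_k+x$ for some $j\ne k$, then Greedy has $N_k\le\tau_k(x)$. Indeed, after $\tau_k(x)$ pulls, the index of $k$ stays strictly below that of $j$.

**(F2) Jumps.** Give $\ell$ arms the noise $Z_x$, and let $G_k$ be the index of the first jump of arm $k$. These are independent geometric variables with parameter $q=\omega(x)/(1+\omega(x))$. Hence
$$\mathbb P\Big(\sum_kG_k\le T\Big)=\mathbb P\big(\mathrm{Bin}(T,q)\ge\ell\big)\le T\omega(x)/\ell.$$
If $\sum_kG_k>T$, one of these arms shows no jump during the game.

**(F3) Cells.** Place the arms in $[0,1]$. A reservoir arm receives a uniform label, and the $n$ arms of the many-armed model are equally spaced. Cut $[0,1]$ into $M\le1/(2\pi(x))$ equal intervals, called cells. Any mean function that is maximal on a whole cell and has all gaps at most $x$ belongs to the model.

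In the continuous model, take $u^\star$ to be the midpoint of that cell. Outside the cell, $L|u-u^\star|^\alpha\ge L\pi(x)^\alpha=x$. In the other two models, the cell holds at least a fraction $\pi(x)$ of the arms.

### A.1 Proof of Theorem 1

Write $\Phi=TW+U$, where $W=\max_k\Delta_kQ(\Delta_k)$. Constants depend only on $\kappa$.

**Lower bound: hiding the good arms.** Fix $k$ with $\Delta_k>0$. Give each arm $j$ with $\Delta_j<\Delta_k$ the noise $-Z_{\Delta_k-\Delta_j}$. Give arm $k$ the noise $Z_\zeta$, and make the other arms noiseless.

With probability $Q(\Delta_k)(1+\omega(\zeta))^{-T}$, every better arm has first reward $\mu_k$, while the first $T$ rewards of arm $k$ equal $\mu_k+\zeta$. No better arm is then pulled again, and the regret is at least $(T-K)\Delta_k$. Taking $\zeta$ small and the best $k$ gives $R_T\ge TW/4$.

**Lower bound: disguising the bad arms.** If $\Delta_k\le1/2$, give arm $k$ the noise $Z_{2\Delta_k}$. Its rewards never exceed $\mu^\star+\Delta_k$, and they equal this value before its first jump, which has index $G_k$. Make the other arms noiseless and set $G_k=1$ for them. For every suboptimal arm,
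$$\mathbb EG_k\ge2^{-\kappa}/\omega(\Delta_k),\qquad \operatorname{Var}G_k\le(\mathbb EG_k)^2.$$

Fix $y\ge0$, and let $S=\sum_{k:\Delta_k>y}G_k$. The arms with gap above $y$ receive at least $\min\{T/2,S\}$ pulls. Indeed, if they receive fewer than $S$, one of them has $1\le N_k<G_k$. All its observed rewards exceed $\mu^\star+y$, so no arm with gap at most $y$ is pulled after round $K$.

Since $\mathbb ES^2\le2(\mathbb ES)^2$, the Paley–Zygmund inequality gives $\mathbb P(S\ge\mathbb ES/2)\ge1/8$. Integrating over $y$,
$$R_T\ge2^{-\kappa-4}\int_0^1\min\{T,V(y)\}\,dy,\qquad V(y)=\sum_{k:\Delta_k>y}\frac1{\omega(\Delta_k)}.\tag{1}$$
Let $y_0=\min\{y\ge0:V(y)\le T\}$. The integral equals
$$y_0T+\sum_{k:\Delta_k>y_0}\frac{\Delta_k-y_0}{\omega(\Delta_k)}.$$
This is at least $U/2$, as one sees by taking $\varepsilon=2y_0$ in $U$. The worse of the two constructions gives $R_T\ge c\Phi$.

**Upper bound: preparation.** Put $g(x)=\log(1+\omega(x))$ and
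$$h(x)=-\log Q(x)=\sum_{j:\Delta_j<x}g(x-\Delta_j).$$
On $(0,1]$, the derivative of $\log\log(1+w)$ with respect to $\log w$ lies in $[1/2,1]$. Therefore, for $\lambda\ge1$ and $\lambda x\le1$,
$$\sqrt\lambda\,g(x)\le g(\lambda x)\le\lambda^\kappa g(x),\qquad h(\lambda x)\ge\sqrt\lambda\,h(x).\tag{2}$$
For $b\in(0,1]$, let $D_b=\mu^\star-\max_{j:\Delta_j<b}\underline\mu_j$. Lemma 2 and independence give $\mathbb P(D_b\ge x)\le Q(x)$ for $x\le b$.

Let $\varepsilon$ attain the minimum in $U$. Arms with gap at most $\varepsilon$ cost at most $\varepsilon T$. Split the others into blocks according to the interval $(d,2d]$ containing their gap, where $d=2^{-i}$ and $i\ge1$.

**Upper bound: one block.** We claim that for each nonempty block $B$, some arm has a gap $b\in(d/4,2d]$ such that
$$\mathbb E\sum_{k\in B}N_k\le C|B|/\omega(d)+2TQ(b).\tag{3}$$

Suppose first that some arm has a gap $b\in(d/4,d/2]$. On $\{D_b<b\}$, (F1) gives $N_k\le\tau_k(d/2)$ for all $k\in B$. The complement has probability at most $Q(b)$, so Lemma 2 yields (3).

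Otherwise, let $b$ be the smallest gap above $d/2$. Every smaller gap is at most $d/4<b/2$. For such gaps and $0\le v\le1/4$, we have $(1-v)b-\Delta_j\ge(1-2v)(b-\Delta_j)$. Writing $H=h(b)$, (2) gives
$$h((1-v)b)\ge(1-2v)^\kappa H\ge(1-2\kappa v)H.$$
Set $v_0=1/(4\kappa)$ and $v_1=v_0/\max\{1,H\}$. Then
$$\mathbb P\big(D_b\ge(1-v_0)b\big)\le e^{-H/2},\qquad \mathbb P\big(D_b\ge(1-v_1)b\big)\le\sqrt e\,Q(b).$$
On $\{D_b<(1-v)b\}$, (F1) gives $N_k\le\tau_k(vb)$ for $k\in B$. Moreover, $D_b$ is independent of the reward sequences of $B$. Splitting at the two thresholds and using Lemma 2,
$$\mathbb E\sum_{k\in B}N_k\le\frac{2|B|}{\omega(v_0b)}\Big(1+\max\{1,H\}^\kappa e^{-H/2}\Big)+\sqrt e\,TQ(b).$$
The parenthesis is bounded, and $\omega(v_0b)\ge(v_0/2)^\kappa\omega(d)$. This proves (3).

**Upper bound: summing the blocks.** Multiply (3) by $2d$ and sum. With $b_i$ the gap chosen for block $i$, we get
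$$R_T\le CU+16T\sum_ib_iQ(b_i).$$
Within one residue class of $i$ modulo 4, successive $b_i$ differ by a factor of at least 2.

In such a class, the terms with $h(b_i)\le1$ sum to at most twice the largest of these $b_i$, hence to at most $2eW$. Among the other $b_i$, let $b$ be the smallest. If $b_i=\lambda b$, then (2) gives
$$b_iQ(b_i)\le W\lambda e^{1-\sqrt\lambda}\le CW/\lambda.$$
These terms also sum to at most $CW$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Condition on the design, and measure gaps from the optimal mean of the model. Let $D=\mu^\star-\max_j\underline\mu_j$. Then $D\ge0$ almost surely, and $\mathbb P(D\ge x)\le Q(x)$.

A pull of an arm with $\Delta_k\le2\max\{D,\varepsilon\}$ costs at most $2\min\{D,1\}+2\varepsilon$. Every other arm has $N_k\le\tau_k(\Delta_k/2)$ by (F1). Averaging over the design,
$$R_T\le2T\int_0^1\mathbb EQ(x)\,dx+2\varepsilon T+\mathbb E\sum_{k:\Delta_k>2\varepsilon}\frac{2\Delta_k}{\omega(\Delta_k/2)}.\tag{4}$$
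As $x/\omega(x)$ is nonincreasing, the last two terms total at most $6T\delta_K$ when $\varepsilon=\delta_K$.

It remains to bound the integral by $10\rho_K$, and we may assume $\rho_K<1/2$. Let $\rho_K\le x\le1/2$, so that $K\pi(x)\omega(x)\ge x/\rho_K\ge1$. If the design has $N$ arms that are $x$-optimal, then $Q(2x)\le(1+\omega(x))^{-N}$.

For independent draws, the expectation of this bound is at most $e^{-K\pi(x)\omega(x)/2}$. The same holds without replacement, which can only decrease the expectation of a convex function of $N$ (Hoeffding, 1963, Theorem 4). On the grid, $N\ge\lfloor K\pi(x)\rfloor\ge K\pi(x)/2$.

In all cases, $\mathbb EQ(2x)\le e^{-x/(4\rho_K)}$. The integral is thus at most $2(\rho_K+4\rho_K)$.

**Instances for the lower bound.** Given $x\le x_0$, take $M=\lfloor1/(2\pi(x))\rfloor$ cells. Then $M\ge1/(4\pi(x))\ge16^{\kappa+1}$. Choose a cell $J$ uniformly. Set the mean to $1/2+x/2$ on $J$ and to $1/2$ elsewhere, as (F3) allows.

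The number $N$ of Greedy's arms in $J$ has mean $K/M$. It suffices to bound the regret from below on average over $J$.

**The term $\rho_K$.** Take $x=\min\{\rho_K,x_0\}$ and common noise $-Z_x$. Then $K\pi(x)\omega(x)\le1$ and $K\omega(x)\ge\omega(x_0)$.

With probability at least $1/2$, we have $N\le2K/M$, and hence $N\le K/2$ and $N\omega(x)\le8$. Condition on such a design and cell. With probability at least $e^{-8}$, all arms in $J$ start with the reward $1/2-x/2$.

Independently, by Lemma 2, some other arm has $\underline\mu_k>1/2-x/2$ with probability at least
$$1-e^{-K\omega(x/2)/4}\ge1-e^{-(x_0/2)^\kappa/4}.$$
On both events, no arm in $J$ is pulled again. The regret is then at least $xT/4\ge x_0\rho_KT/4$.

**The term $\delta_K$.** If $\delta_K>x_0$, then $K\ge x_0^\kappa T$. With $x=x_0$, the initial pulls already cost a constant times $T$.

Otherwise, take $x=\delta_K/8$ and common noise $Z_x$. Markov's inequality gives $N\le K/2$ except with probability $2/M$. Since $\omega(x)\le K/(8T)$, (F2) shows that, except with a further probability $1/4$, some arm outside $J$ keeps the index $1/2+x$ throughout.

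In that case, each arm in $J$ has $N_k\le\tau_k(x/2)$. The expected number of pulls in $J$ is therefore at most
$$\frac KM\cdot\frac2{\omega(x/2)}+T\Big(\frac2M+\frac14\Big)\le T\Big(\frac{2\cdot16^\kappa+2}M+\frac14\Big)\le\frac T2.$$
Hence $R_T\ge xT/4=T\delta_K/32$. ∎

### A.3 Proof of Theorem 3

We build one family of instances for each $K$. A strategy that opens $K$ arms early is caught by disguised bad arms. A strategy that does not will miss a hidden good cell.

**The instances.** Cut the arm space into 100 cells. Choose an ordered pair $(I,I')$ of distinct cells uniformly, independently of the design. For $1\le K\le T$, let $a_K=x_0\delta_K/256$ and define $\nu_K$ as follows.

| Location | Mean | Noise | Reward before a jump |
|---|---|---|---|
| $I$ | $1/2$ | none | $1/2$ |
| $I'$ | $1/2-a_K$ | none | $1/2-a_K$ |
| elsewhere (*traps*) | $1/2-a_K$ | $Z_{2a_K}$ | $1/2+a_K$ |

By (F3), $\nu_K$ belongs to every model with $\pi(x_0)\le1/200$.

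**Good event.** Let $E_K$ be the event that:

- (a) every design point in $I'$ is preceded by one in $I$;
- (b) at most $T/8$ of the $T$ design points lie in $I\cup I'$;
- (c) the first-jump indices of the traps among $u_1,\dots,u_K$ sum to more than $T$.

By symmetry, (a) fails with probability at most $1/2$. By Markov's inequality, (b) fails with probability at most $0.16$.

Similarly, fewer than $K/2$ of the first $K$ points are traps with probability at most $0.04$. Since $\omega(2a_K)\le K/(128T)$, (F2) shows that (c) fails with probability at most $0.04+1/64$. Thus $\mathbb P(E_K)\ge1/4$.

**Choice of $K$.** Let $O_K$ be the event that, on $\nu_K$, the strategy opens at least $K$ arms in the first $\lfloor T/2\rfloor$ rounds. The event $O_1$ is certain and $O_T$ is impossible. So some $K<T$ satisfies
$$\mathbb P(E_K\cap O_K)\ge\tfrac18,\qquad \mathbb P(E_{K+1}\cap O_{K+1}^c)\ge\tfrac18.\tag{5}$$
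This $K$ does not depend on the model.

**Opening many arms.** Run the strategy on $\nu_K$. On $E_K\cap O_K$, some trap opened in the first half shows only the reward $1/2+a_K$.

In the second half, arms in $I\cup I'$ can therefore be pulled only when they are opened. By (b), traps receive at least $3T/8$ pulls. On average over $(I,I')$, the regret is at least
$$3a_KT/64\ge2^{-13}x_0T\delta_K.$$

**Opening few arms.** Now fix a model. We are done unless $\rho_K>\delta_K$, so assume this. Set $y=x_0\rho_K/64$. Since $\delta_{K+1}\le2\delta_K$, we have $a_{K+1}\le y/2$.

Split $I'$ into $M_1=\lfloor1/(200\pi(y))\rfloor\ge1$ equal cells and choose one of them, $J$, uniformly. Let $\nu'$ agree with $\nu_{K+1}$ outside $J$. On $J$, give it the mean $1/2-a_{K+1}+y$ and the noise $-Z_y$.

Before a jump, arms in $J$ give the same rewards in both instances. In $\nu'$, they are optimal, and all other gaps lie in $[y/2,y]$. By (F3) with $100M_1$ cells, $\nu'$ belongs to the model.

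Couple the two runs through the same design, internal randomness and reward sequences outside $J$. Let $F$ be the event that, in $\nu'$, one of $u_1,\dots,u_K$ lies in $J$ and starts with a jump. Then
$$\mathbb P(F)\le\frac{K\omega(y)}{100M_1}\le4K\pi(y)\omega(y)\le\frac{4y}{\rho_K}\le\frac1{16}.$$
By (5), the event $E_{K+1}\cap O_{K+1}^c\cap F^c$ has probability at least $1/16$.

On this event, the run on $\nu_{K+1}$ opens at most $K$ arms in the first half. By (a) and Definition 1, it never pulls an arm in $I'$ twice. The two runs therefore coincide during the first half, by induction on the rounds.

By (b), at least $\lfloor T/2\rfloor-T/8\ge T/4$ of those pulls are outside $J$. On average over $(I,I',J)$, the regret on $\nu'$ is at least
$$\frac1{16}\cdot\frac y2\cdot\frac T4=2^{-13}x_0T\rho_K.\qquad∎$$

## Appendix B. Proof of Proposition 1

Put $x=K^{-1/(\beta+2)}$ and $F(x)=1+\int_x^1y^{\beta-2}dy$. Constants may depend on $\beta,c_1,c_2$.

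**Upper bound.** The identity $1/\Delta=1+\int_\Delta^1y^{-2}dy$ gives $\mathbb E[\Delta^{-1}\mathbf 1\{\Delta>x\}]\le CF(x)$. Since $\rho_K\le Cx$, inequality (4) with $2\varepsilon=x$ yields
$$R_T\le C\big(Tx+KF(x)\big).$$
The two terms balance at a size $K_*$ whose associated value $x_*$ has order $T^{-1/4}$, $(\log T/T)^{1/4}$ or $T^{-1/(\beta+3)}$ in the three cases. The claimed rate is $Tx_*$.

**Lower bound.** Take $T$ large, so that $K_*\le T/2$. If $K>T/2$, the initial pulls cost $\Omega(T)$.

If $K\le K_*$, let $z=x/4$. Give arms with gap below $z$ the noise $-Z_{2z}$, and make the others noiseless. A sampled arm starts with a jump with probability $a\le4z^{\beta+2}\le1/(4K)$. It has gap in $[z,2z)$ with probability $b=(2^\beta-1)z^\beta\ge c/K$.

With probability at least $(1-a)^K(1-(1-b)^K)\ge c$, no arm is of the first kind and some arm is of the second. No arm with gap below $z$ is then pulled again. Hence $R_T\ge cTx\ge cTx_*$.

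If $K_*<K\le T/2$, use the noise laws leading to (1). They depend only on each arm's gap, and the argument is unchanged when gaps are measured from the reservoir's optimum.

For $y\in[x_*,1/2]$, the number of gaps in $(y,2y]$ is binomial with mean $(2^\beta-1)Ky^\beta\ge cx_*^{-2}$. By Chebyshev's inequality, $V(y)\ge cK_*y^{\beta-2}$ with probability at least $1/2$. Also $K_*y^{\beta-2}\le\max\{K_*,x_*^{-4}\}=O(T)$. Thus (1) gives $R_T\ge cK_*F(x_*)\ge cTx_*$. ∎

## Appendix C. Proof of Proposition 2

We use the inequality of Dubins and Savage (1965). If $S_n$ is a sum of $n$ independent centered variables, each of variance at most $\sigma^2$, then for $a,x>0$,
$$\mathbb P(\exists n:S_n\le-a-nx)\le\frac1{1+ax/\sigma^2}.$$

The dithered noise has variance at most 5. Its first value is at least 1 with probability at least $\frac12\mathbb P(\eta\ge-1)\ge\frac14$, by Cantelli's inequality. Apply the displayed inequality to the subsequent values, with $a=1$. For $x\le1$, all running averages then exceed $-x$ with probability at least
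$$\frac14\cdot\frac x{5+x}\ge\frac x{24}.$$

The same holds for the opposite noise. The duality argument of Appendix D now gives both conclusions of Lemma 2 with $\omega(x)=x/24$.

The proof of (4) and the bound on its integral apply with this function. Letting $\varepsilon\to0$ gives
$$R_T\le20T\rho+96K,\qquad \rho=\max\{x\le1:K\pi(x)x\le24\}.$$
Take $K=\lceil T^{(\alpha+1)/(2\alpha+1)}\rceil$ in the continuous-armed model and $K=\lceil T^{(1+\gamma)/2}\rceil$ in the many-armed model. ∎

## Appendix D. Useful results

**Proof of Lemma 1.** For $w\in(0,1]$, consider the centered variable equal to $x$ with probability $1/(1+w)$ and to $-x/w$ otherwise. Let $\psi(w)$ be the largest $x$ for which its law lies in $\mathcal N$. We show that $\omega=\psi^{-1}$ is a profile.

For the $r$-th moment class, direct computation gives
$$\psi(w)^r=\frac{w^{r-1}(1+w)}{1+w^{r-1}},\qquad \frac{d\log\psi}{d\log w}=\frac1r\Big(\frac{r-1}{1+w^{r-1}}+\frac w{1+w}\Big)\in\Big[\frac{r-1}{2r},1\Big].$$
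For $r=2$, this is $\psi(w)=\sqrt w$.

The optimal subgaussian variance proxy of a centered Bernoulli$(q)$ variable is $(1-2q)/\big(2\log\frac{1-q}q\big)$ (Buldygin and Moskvichova, 2013). With $v=2\log(1/w)$, this gives
$$\psi(w)^2=\frac v{e^v-1},\qquad \frac{d\log\psi}{d\log w}=\frac1{1-e^{-v}}-\frac1v\in\Big[\frac12,1\Big].$$

In each case $\psi(1)=1$. Conditions 1 and 2 and the stated orders follow.

For condition 3, each class is stable under sign changes, multiplication by a number in $[0,1]$, and conditional expectation, the last by Jensen's inequality. If $|\mathbb E[\eta\mid A]|\ge x$, the class therefore contains the centered two-point law taking the value $x$ with probability $\mathbb P(A)$.

Write $\mathbb P(A)=1/(1+w)$. Either $w\ge1$ or $x\le\psi(w)$. In both cases, $w\ge\omega(x)$. ∎

**Proof of Lemma 2.** Both steps are classical: the maximal inequality for averages, and random walk duality (Feller, 1971, Chapter XII). Drop the arm index, and let $\bar\eta_n$ be the average of the first $n$ noise variables.

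Let $A=\{\exists n:\bar\eta_n\le-x\}$. By the law of large numbers, $A$ agrees almost surely with $\{\inf_n\bar\eta_n\le-x\}$, and on $A$ there is a last such index $\Lambda$. The event $\{\Lambda=n\}$ is invariant under permutations of $\eta_1,\dots,\eta_n$, so
$$\mathbb E\big[\eta_1\mathbf 1\{\Lambda=n\}\big]=\mathbb E\big[\bar\eta_n\mathbf 1\{\Lambda=n\}\big]\le-x\,\mathbb P(\Lambda=n).$$
Summing over $n$ gives $\mathbb E[\eta_1\mathbf 1_A]\le-x\,\mathbb P(A)$. Condition 3 proves the first inequality. The same argument applies to $-\eta$.

Now let $S_n=\sum_{i\le n}(\eta_i-x)$. Reversing the first $n$ increments shows that
$$\mathbb P(\tau(x)>n)=\mathbb P(S_n\ge S_i\text{ for all }0\le i\le n).$$
Thus $\mathbb E\tau(x)$ is the expected number of weak ascending ladder epochs, including time zero. By the strong Markov property, this expectation is $1/\mathbb P(S_n<0\text{ for all }n\ge1)$. By the first inequality applied to $-\eta$, that probability is at least $\omega(x)/(1+\omega(x))$. ∎
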